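# Walk Message Passing Neural Networks of Constant Depth Identify Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing along walks of length $\ell$ separates the same graphs as the two-dimensional Weisfeiler-Leman test (2-WL), so longer walks can only save rounds. On general graphs they give no asymptotic saving in the worst case. We show that on planar graphs they give the largest saving possible: with unbounded walk length, walk refinement stabilises on every planar graph after a *constant* number of rounds. With walks of length $\ell$, the worst-case number of rounds on planar graphs with $n$ vertices is $\Theta(\lceil\log n/\log\ell\rceil)$.

Combined with the recent theorem that 2-WL identifies planar graphs, this shows that walk message passing neural networks of constant depth identify all planar graphs. It also shows that planar graphs are determined by homomorphism counts from graphs of bounded pathwidth.

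## 1 Introduction

Second-order graph neural networks (GNNs) keep a feature for each pair of vertices. With one matrix multiplication per layer they simulate 2-WL (Maron et al., 2019). Geerts (2020) asked what is gained from $\ell-1$ multiplications per layer. He modelled such networks as $\ell$-walk message passing neural networks (MPNNs) and proved that they match, round by round, the walk refinement $\mathsf W[\ell]$ of Lichter et al. (2019). All these refinements have the same limit. His conclusion was that longer walks can at best distinguish graphs faster.

On general graphs this hope fails in the worst case. The 2-WL test stabilises in $O(n)$ rounds (Döring and Neuen, 2026). The refinement $\mathsf W[\infty]$, which uses walks of all lengths, can still need $\Omega(n)$ rounds (Lichter et al., 2019). One is therefore led to ask whether there is a rich class of graphs on which walk length can replace depth.

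Planar graphs are the natural test case. They are identified by 3-WL (Kiefer et al., 2019) and, as was shown very recently, by 2-WL (García et al., 2026). Logarithmically many rounds suffice in a sufficiently large constant dimension. This was proved by Verbitsky (2007) for 3-connected planar graphs and by Grohe and Kiefer (2021) in general. We prove the following.

**Theorem 1.1.** *There is an absolute constant $c$ such that $\mathsf W[\infty]$ stabilises within $c$ rounds on every planar graph. For all $\ell\ge2$, the maximum number of rounds needed by $\mathsf W[\ell]$ on a planar graph with $n$ vertices is $\Theta(\lceil\log n/\log\ell\rceil)$.*

| Rounds until stable | $\ell=2$ | general $\ell$ | $\ell\geq n^{\varepsilon}$, fixed $\varepsilon>0$ |
|---|---|---|---|
| All graphs (known) | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |
| Planar graphs (this paper) | $\Theta(\log n)$ | $\Theta(\lceil\log n/\log\ell\rceil)$ | $\Theta(1)$ |

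A constant bound leaves no room for recursion over the graph, not even balanced recursion. Our contributions are as follows.

1. We cut a planar graph into a tree of paths, cycles and 3-connected pieces in a constant number of rounds, using residues of a resolvent.
2. We show that every piece stabilises in a constant number of rounds. The main tool is a strict inequality for the Green function on the neighbours of a vertex.
3. We show that a *single* round determines the isomorphism types of all subtrees, however deep the tree is. This works because the symmetries of a non-root piece form a subgroup of $O(2)$.
4. We obtain optimal depth bounds for walk MPNNs on planar graphs, and show that homomorphism counts from graphs of bounded pathwidth determine planar graphs.

Several ideas come from earlier work. Kiefer et al. (2019) used Tutte's drawing to analyse Weisfeiler-Leman tests. Kiefer and Neuen (2022a,b) showed that 2-WL detects 2-separators and studied the subgraphs formed by edges of one stable label. Sections 3 and 4.3 are bounded-round relatives of their results. The reflection argument in Section 4.1 follows Delle Rose et al. (2023). The folding argument in Section 5.1 is in the spirit of scenery reconstruction (Howard, 1996), and a precursor of Section 5.2 for rooted trees is due to Li et al. (2021). The theorem of García et al. (2026) is used only in Section 7.

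**Organisation of the paper.** Section 2 fixes notation and tools. Section 3 decomposes the graph, and Section 4 treats single pieces. The upper and lower bounds of Theorem 1.1 are proved in Sections 5 and 6. Section 7 turns to neural networks, and Section 8 concludes.

## 2 Preliminaries

**Labelled graphs.** A *labelling* of a finite set $V$ is a map $\eta$ on $V^2$ that separates loops from other pairs and for which $\eta(x,y)$ determines $\eta(y,x)$. Graphs are finite, simple and undirected, and may have vertex labels. The labelling of a graph records the labels of $x$ and $y$, and whether they are equal, adjacent or neither. A *dart* is an ordered pair of adjacent vertices. We write $N(C)$ for the set of neighbours of $C$ outside $C$.

**Refinements of labellings.** A labelling *refines* another if it determines it. One round of $\mathsf W[\ell]$ gives $(x,y)$ the multiset of all words
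$$\eta(x,x_1)\,\eta(x_1,x_2)\cdots\eta(x_{\ell-1},y),\qquad x_1,\dots,x_{\ell-1}\in V .$$
One round of $\mathsf W[\infty]$ records these multisets for all $\ell$. We write $\eta^{(t)}$ for the result of $t$ rounds of $\mathsf W[\infty]$. Labels are not renamed, so they can be compared between graphs.

A labelling is *stable* if one round of $\mathsf W[2]$, that is, of 2-WL, splits no class. A stable labelling that refines $\eta$ refines every $\eta^{(t)}$.

**Labellings and matrices.** Each label has a 0/1 indicator matrix, and the entries of products of these matrices count labelled walks. Let $\mathcal A(\eta)$ be the real algebra that they generate. Two pairs have the same label in $\eta^{(1)}$ exactly when every matrix of $\mathcal A(\eta)$ has equal entries at them. Since $\dim\mathcal A(\eta)\le n^2$, one round of $\mathsf W[n^2]$ has the same effect (Lichter et al., 2019).

**Visible functions.** A function of pairs is *visible* if it is determined by $\eta^{(c)}$ for an absolute constant $c$. A function of triples is visible if it is determined by the $\eta^{(c)}$-labels of the pairs among its arguments. The following operations preserve visibility.

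- Forming the multiset of values of a function of triples over one argument. This covers sums, minima and quantifiers.
- Forming the powers of a symmetric matrix, and hence its resolvent, eigenprojections and pseudo-inverse. This covers distances and connectivity.
- Running boundedly many rounds, starting from a visible labelling, separately on each class of a visible equivalence relation.

We use only boundedly many of these operations in succession. Arbitrarily many can be performed side by side.

We also need to add new elements. Let $\Omega$ be a set with a labelling $\omega$, divided into any number of *sorts*. Suppose that each $p\in\Omega$ has a non-empty *name* $\nu(p)\subseteq V$, and that names of one sort are disjoint. For two sorts $\theta,\theta'$, consider the partial map that sends $(x,y)\in\nu(p)\times\nu(q)$ to $\omega(p,q)$, where $p$ has sort $\theta$ and $q$ has sort $\theta'$. We say that $\omega$ is *interpreted* in $\eta^{(s)}$ if $\eta^{(s)}$ determines all these maps, including their domains.

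**Proposition 2.1.** *If $\omega$ is interpreted in $\eta^{(s)}$, then $\omega^{(t)}$ is interpreted in $\eta^{(s+t+1)}$.*

*Proof.* One extra round determines the sizes of the names. For a matrix $Q$ on $\Omega$, let $Q_{\theta\theta'}$ be its pull-back to $V$ for the sorts $\theta,\theta'$. Let $D_\theta$ be diagonal, with entry $1/|\nu(p)|$ on each name $\nu(p)$ of sort $\theta$. Then
$$(QQ')_{\theta\theta''}=\sum_{\theta'}Q_{\theta\theta'}D_{\theta'}Q'_{\theta'\theta''}.$$
So products of label matrices on $\Omega$ pull back into the algebra on $V$. The claim follows by induction on $t$. ∎

**Polyhedral graphs.** A graph is *polyhedral* if it is planar and 3-connected. Let $T$ be polyhedral, with Laplacian $L$. We use three classical results.

- **(P1)** Fix a triangular face as a triangle in the plane, and place every other vertex at the barycentre of its neighbours. This gives a straight-line embedding (Tutte, 1963).
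- **(P2)** $T$ is the graph of a convex polytope around $0\in\mathbb R^3$ on which every automorphism is induced by a linear isometry (Mani, 1971).
- **(P3)** The second smallest eigenvalue $\lambda$ of $L$ has multiplicity $d\le3$ (Godsil and Royle, 2001, Ch. 13). It is at most $8\Delta/|V(T)|$, where $\Delta$ is the maximum degree (Spielman and Teng, 2007). Let the coordinates of $\varphi:V(T)\to\mathbb R^d$ be an orthonormal basis of the eigenspace. If $d=3$, then $x\mapsto\varphi(x)/|\varphi(x)|$, with shortest geodesics as edges, embeds $T$ in the sphere (Lovász and Schrijver, 1999).

## 3 Cutting a planar graph into pieces

### 3.1 Separators

Let $B$ be a graph. We consider two families $\Sigma$ of separators.

- If $B$ is connected, we can take all cut vertices. The *bags* are then the blocks.
- If $B$ is 2-connected, we can take all *uncrossed* 2-separators. Here $\sigma$ is uncrossed if no 2-separator has its two vertices in different components of $B-\sigma$. The bags are those of the decomposition of Tutte (1966). The *torso* of a bag is the induced subgraph with the members of $\Sigma$ inside it added as edges. It is a minor of $B$, and is a cycle or 3-connected.

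In both cases the bags and separators form a tree under containment. The neighbours of $\sigma\in\Sigma$ in this tree correspond to the components of $B-\sigma$.

We allow one vertex of $B$ to be *marked*. Let $M$ be the adjacency matrix, with diagonal entry $|V(B)|$ at the marked vertex. The *weight* $\mu(C)$ of a connected set $C$ is the spectral radius of the principal submatrix $M[C]$. It increases strictly with $C$. A component of $B-\sigma$, for $\sigma\in\Sigma$, is *light* unless it is the unique component of maximum weight.

Consider distinct $\sigma,\sigma'\in\Sigma$. Let $C$ be the component of $B-\sigma$ facing $\sigma'$, and let $C'$ be the component of $B-\sigma'$ facing $\sigma$. Every other component of $B-\sigma$ is properly contained in $C'$. Hence, if $C$ is light, then $\mu(C)<\mu(C')$. By symmetry, $C$ and $C'$ are not both light.

So the tree has a unique *root*, which is a bag or a separator, such that the light components are exactly those facing away from it. The root contains the marked vertex. Distinct light components of equal weight are not nested, so they are disjoint and non-adjacent.

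**Proposition 3.1.** *The family $\Sigma$ is visible. So are, for each weight, the relations "$x$ and $y$ lie in one light component $C$ of this weight" and "$x$ lies in such a $C$ and $y\in N(C)$".*

*Proof.* Let $R=(\zeta I-M)^{-1}$ for an indeterminate $\zeta$. For $|\sigma|\le2$ and $w\notin\sigma$,
$$\bigl(\zeta I-M[V(B)\setminus\sigma]\bigr)^{-1}_{ww}=R_{ww}-R_{w\sigma}R_{\sigma\sigma}^{-1}R_{\sigma w}.$$
This is a visible function of $\sigma$ and $w$. Let $C$ be the component of $w$ in $B-\sigma$. The largest pole of the function is $\mu(C)$. Its residue is the squared entry at $w$ of the unit Perron vector of $M[C]$, so the residues sum to 1 over $C$.

Summing over $w$ therefore counts the components of each weight. This detects separators and light components. A 2-separator is uncrossed exactly when it still separates after all 2-separators have been added as edges, so a second application detects $\Sigma$. Finally, the union of the light components of a given weight is a visible set, and they are its connected components. ∎

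### 3.2 Pieces

A *piece* consists of a graph $T$ and a set $P$ of coloured *points*. The graph is a path (possibly a single vertex), a cycle or polyhedral. The points are the vertices, the midpoints of some edges, and both trisection points of some of those edges. A path piece may also have one *extra point*.

We regard a point $p$ of $T$ as a probability vector on $V(T)$. The labelling of a piece records the colours, the adjacency of vertices, the coordinates $p(x)$, and the kinds of the graph and of the points.

We realise every piece in $\mathbb R^3\setminus\{0\}$ so that its automorphisms are linear isometries. Polyhedral pieces are realised by (P2), and cycles as regular polygons centred at $0$. The $i$th vertex of a path on $m$ vertices is placed at $(i-\frac{m+1}2,1,0)$, and the extra point at $(0,2,0)$.

Let $G$ be connected and planar. We build a rooted tree of pieces $G^*$ in three steps. Each non-root piece will have one *port*, and possibly two *side ports*, which are *linked* to points of its parent.

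1. Decompose $G$ along its cut vertices. For each light component $C$, with $N(C)=\{a\}$, create a marked vertex $o_C$. Move the edges between $a$ and $C$ from $a$ to $o_C$, declare $o_C$ a port, and link it to $a$. The blocks are now disjoint. Components with at most two vertices become path pieces.

2. Decompose each remaining block along its uncrossed 2-separators. Its root gives a piece, namely the torso, or a single edge if the root is a separator. For each light component $C$, with $N(C)=\{a,b\}$, let $T_C$ be the torso of the top bag on the side of $C$.
   - If $a$ and $b$ have different neighbourhoods in $C$, the piece is $T_C$ with $a,b$ replaced by new side ports $a_C,b_C$. Its port $o_C$ is the midpoint of $a_Cb_C$.
   - Otherwise the piece is $T_C-\{a,b\}$, with an extra point $o_C$ as its port.

3. Each uncrossed separator $\{a,b\}$ is an edge of the piece of its parent bag, or of its own piece if it is a root. Add its midpoint there, coloured according to whether $ab$ is an edge of the block. Link the ports $o_C$ of its light components to this midpoint. If some of these components have side ports, add the trisection points, link each $a_C$ to the one near $a$, and link each $b_C$ to the one near $b$.

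The second case of Step 2 does give a path piece. In that case no smaller light component inside $C$ is attached to $a$ or $b$, since it would be attached to both. So $a$ and $b$ have the same other neighbours $c_1,\dots,c_m$ in $T_C$. If $T_C$ is a cycle, then it is a triangle. If it is polyhedral, then any further vertex would lie in a face of $K_{2,m}+ab$ and be cut off by at most two of the $c_i$. Hence $T_C-\{a,b\}$ is a path through the $c_i$.

The labelling of $G^*$ records the partition into pieces, their labellings, the ports, the side ports and the links. It also records which points are the original vertices of $G$, together with their vertex labels.

**Proposition 3.2.** *The labelling of $G^*$ is interpreted in $\eta_G^{(c)}$ for an absolute constant $c$. Every stable refinement of it restricts on $V(G)$ to a stable refinement of $\eta_G$.*

*Proof.* We apply Proposition 2.1 after each step. Old elements name themselves. We name $o_C$ by $C$, with one sort for each weight. We name $a_C$ by the set of vertices of $C$ adjacent to $a$ but not to $b$, again with sorts indexed by weight. If this set is empty, then the corresponding set for $b_C$ is not, and we reuse it in a further sort. Points added in Step 3 are named by the sets of ports or side ports linked to them. By Proposition 3.1, a vertex in a name determines its component and the vertices that the new element represents. All relations are then obtained by boundedly many compositions of visible relations.

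Conversely, $V(G)$ is a union of classes, so the restriction is stable. Following links upwards leads from each port or side port to the vertices that it represents. Thus adjacency in $G$ is a union of compositions of relations of $G^*$. A stable labelling determines all such compositions. ∎

## 4 Walk refinement on a single piece

We say that labels *determine orbits* on a family of pieces if the following holds. Whenever $(p,q)$ in $P$ and $(p',q')$ in $P'$ have the same label, some isomorphism $P\to P'$ maps one pair to the other. Such a labelling is stable on each piece.

### 4.1 Point clouds

**Proposition 4.1.** *Label finite coloured sets $P,P'\subseteq\mathbb R^3\setminus\{0\}$ by colours, norms and inner products. If $(p,q)$ and $(p',q')$ have equal labels after three rounds, then a linear isometry maps $P$ to $P'$, preserves colours, and maps $(p,q)$ to $(p',q')$.*

*Proof.* Suppose first that $p$ and $q$ are independent. Use cylindrical coordinates about $p$, with $q$ at azimuth $0$. After one round, the label of $(p,q)$ lists the colours, heights, radii and unsigned azimuths of all points. If all azimuths are $0$, we are done.

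Otherwise let $r$ have the least positive unsigned azimuth $\alpha$. The second round provides $r'\in P'$ with the same property, such that $(p,r)$ and $(p',r')$ have equal first-round labels. Move $P'$ so that $p',q',r'$ coincide with $p,q,r$. The points on the axis then agree.

Fix a colour, a height and a positive radius. Let $\delta(\theta)$ be the difference of the indicator functions of $P$ and $P'$ at azimuth $\theta$. The labels of $(p,q)$ and $(p,r)$ give
$$\delta(-\theta)=-\delta(\theta),\qquad\delta(2\alpha-\theta)=-\delta(\theta).$$
These identities and the choice of $\alpha$ give $\delta=0$ on $[0,\alpha]$. Repeated reflection gives $\delta=0$ everywhere.

If $q$ is a multiple of $p$, use the third round to pass to an independent pair $(p,r)$. If there is no such $r$, the claim is immediate. ∎

A *bipyramid* is a cycle together with two non-adjacent vertices joined to all of it. For paths, cycles and regular bipyramids over at least five vertices, the inner products are visible from distances along the path or cycle. So boundedly many rounds determine orbits on these pieces.

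### 4.2 Polyhedral pieces: With an arc

A polyhedral piece has an *arc in round $t$* if there are a vertex $z$ and a set $\emptyset\ne Y\subsetneq N(z)$ such that $Y$ is consecutive in the cyclic order around $z$ and is a union of classes of $\eta^{(t)}(z,\cdot)$.

Every non-root polyhedral piece has an arc in round $0$. If its port is a vertex, let $Y$ consist of the port and let $z$ be a neighbour. Otherwise let $z$ be one side port and let $Y$ consist of the other.

**Proposition 4.2.** *There is a constant $c$ with the following property. Let $P,P'$ be polyhedral pieces, where $P$ has an arc in round $t$. If $(p,q)$ and $(p',q')$ have equal labels in round $t+c$, then an isomorphism $P\to P'$ maps one pair to the other.*

*Proof.* Visibility here refers to $\eta^{(t)}$. Let $L$ be the Laplacian of the graph $T$ of $P$, and put $g(p,q)=p^{\mathsf T}L^\dagger q$, where $L^\dagger$ is the pseudo-inverse. The function $g$ is visible. So is the Green function with $z$ grounded,
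$$g_z(x,y)=g(x,y)-g(x,z)-g(z,y)+g(z,z).$$
It is the inverse of $L[V(T)\setminus\{z\}]$, and its entries are positive.

*Step 1: an inequality.* For distinct neighbours $x_1,x_2,x_3,x_4$ of $z$ in cyclic order,
$$g_z(x_1,x_2)\,g_z(x_4,x_3)>g_z(x_1,x_3)\,g_z(x_4,x_2).\tag{1}$$
This is an instance of total positivity in planar networks (see Fomin, 2001). The difference of the two sides is a minor of an inverse matrix. By Jacobi's identity and the cycle expansion of a determinant, it is a positive multiple of a signed sum over pairs of disjoint paths from $\{x_1,x_4\}$ to $\{x_2,x_3\}$ in $T-z$. Each pair is weighted by the positive principal minor of $L$ on the unused vertices of $T-z$. Negative terms would join $x_1$ to $x_3$ and $x_4$ to $x_2$, which planarity forbids. A positive term exists along the cycle bounding the face of $T-z$ that contained $z$.

*Step 2: finding an angle.* List $N(z)\setminus Y$ in order as $x_1,\dots,x_m$, and suppose $m\ge2$. Writing $g_z(x,Y)=\sum_{y\in Y}g_z(x,y)$, put
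$$h(i,j)=\frac{g_z(x_i,x_j)}{g_z(x_i,Y)\,g_z(x_j,Y)},\qquad h_*(i)=\min_{j\ne i}h(i,j).$$
Then $h_*(i)$ is a visible function of $(z,x_i)$. Summing (1) over $Y$ gives $h(i,k)<h(i,j)$ and $h(i,k)<h(j,k)$ for $i<j<k$. Hence $h_*$ is minimal exactly at $1$ and $m$. In between, it is the smaller of the decreasing function $h(1,i)$ and the increasing function $h(i,m)$. So it is maximal at one index or at two consecutive indices.

Thus $z$ sees either a consecutive pair $\{z_1,z_2\}$ of neighbours or a single neighbour $u$. The latter also covers $m=1$. In the latter case we repeat the argument with $Y=\{u\}$. The minimisers of $h_*$ then form the pair $\{z_1,z_2\}$ on either side of $u$.

*Step 3: classes of size at most two.* Let $x,y$ be consecutive neighbours of $z$. Apply (P1) to $T+xy$ with outer face $zxy$. Each coordinate of the drawing is harmonic on $T$ outside $\{z,x,y\}$. It is therefore a constant plus a linear combination of $g(z,\cdot)$, $g(x,\cdot)$ and $g(y,\cdot)$. So these three functions separate all points of $P$.

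Call the classes of the current labels $(z,\cdot)$ the *$z$-classes*, and put $f(p)=g(z_1,p)-g(z_2,p)$. After boundedly many rounds, the label of $(z,p)$ determines $g(z,p)$, the unordered pair $\{g(z_1,p),g(z_2,p)\}$, and $g(u,p)$ if $u$ was used. So every $z$-class has at most two points, and the points of a class of size two have opposite non-zero values of $f$.

Run one more round. If some $p$ with $f(p)\ne0$ now forms a class alone, then the next round separates $z_1$ from $z_2$. The round after that makes all $z$-classes singletons.

Otherwise no class has split. Then the multiset of labels between a point and a class depends only on the class of the point. Between two classes of size two, the labels therefore form a matrix $\left(\begin{smallmatrix}\alpha&\beta\\\beta&\alpha\end{smallmatrix}\right)$. So the map $s$ that swaps the points of every such class is an automorphism. Its fixed points are the zeros of $f$. Since $f(z_1)\neq f(z_2)$, it swaps $z_1$ and $z_2$.

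By (P2), $s$ is an isometric involution fixing $z$. It is not a half-turn, because it swaps consecutive neighbours of $z$ or fixes $u$. So it is a reflection.

*Step 4: sides of a mirror.* Let $s$ be any reflection, and let $V_+$ be the set of vertices strictly on one side. Every edge that crosses the mirror is flipped by $s$. On antisymmetric functions, $L$ acts as the matrix $L_+$ obtained from $L[V_+]$ by adding 1 to the diagonal at the ends of flipped edges. For points $p,q$ strictly on this side,
$$g(p,q)-g(p,sq)=p_+^{\mathsf T}L_+^{-1}q_+\ge0,\tag{2}$$
where $p_+$ is the restriction of $p-sp$ to $V_+$, a non-negative non-zero vector. The inequality is strict if $V_+$ is connected.

For the reflection of Step 3, $V_+$ is connected. Indeed, by the maximum principle every component of $\{f>0\}$ contains $z_1$. This connected set contains no fixed vertex and no flipped edge, and it contains one vertex of each swapped pair. So it is one side.

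*Step 5: the isomorphism.* For large enough $c$, there is $z'\in P'$ such that $(z',p')$ and $(z',q')$ have the labels of $(z,p)$ and $(z,q)$. Moreover, the $z'$-classes have the same sizes and the same multisets of labels between them as the $z$-classes. If all classes are singletons, matching them gives the required isomorphism.

Otherwise, swapping within the $z'$-classes is an automorphism $s'$ of $P'$. It has as many fixed vertices and flipped edges as $s$. By 3-connectivity, $s$ has at least three of these in total, whereas an involution that is not a reflection has at most two. So $s'$ is a reflection.

Match the classes so that one side of $s$ goes to one side of $s'$. Between two classes of size two there are two labels, with different values of $g$. By (2), in both pieces the larger value belongs to the pairs on the same side. So the matching is an isomorphism. Since $g(p,q)=g(p',q')$, it maps $(p,q)$ to $(p',q')$, possibly after composition with $s'$. ∎

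### 4.3 Polyhedral pieces: Without an arc

**Proposition 4.3.** *There are constants $t_0$ and $n_0$ such that the graph $T$ of a polyhedral piece without an arc in round $t_0$ is a bipyramid or has at most $n_0$ vertices.*

*Proof.* Let $n=|V(T)|$. An *edge class* of round $t$ is the subgraph $H$ formed by the edges having a dart with a given label. A single neighbour is consecutive, so each dart label that occurs at a vertex occurs there at least twice. Thus $H$ has minimum degree at least two.

*Step 1: edge classes are connected and cover all edges.* Suppose that a class $Z$ of a visible partial equivalence relation has at least two vertices, and that $Z$ and its non-empty complement are both connected. Some vertex $z$ in an end-block of $T[Z]$ is not a cut vertex of $T[Z]$ and has a neighbour outside $Z$. By planarity, $N(z)\cap Z$ is an arc. So no such $Z$ exists.

Suppose that $H$ has several components. Enlarge each of them by the components of $T-V(H)$ that are adjacent to it alone. Some component of $H$ does not separate the others in $T$: take a leaf of a minimal tree connecting them. Its enlargement is a forbidden set $Z$. So $H$ is connected.

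Every component of $T-V(H)$ now has connected complement, and so is a single vertex. Thus $V(H)$ meets every edge. The edges leaving $V(H)$ form a planar bipartite graph, so $3(n-|V(H)|)\le2n-4$. Hence
$$|E(H)|\ge|V(H)|>n/3.\tag{3}$$

This holds in all rounds up to $t_0-O(1)$, so in these rounds there are at most 16 dart labels. For $t_0$ large enough, the partition of the darts is therefore unchanged during any prescribed constant number of consecutive rounds. We work at the start of such an interval. Then every visible function used below is constant on darts with the same label. We call this *homogeneity*.

Fix an edge class $H$. By homogeneity, $H$ is regular, or bipartite with constant degree on each side. If the darts of $H$ at a vertex carry two labels, then counting shows that each occurs equally often, and $H$ is 4-regular.

*Step 2: cycles.* Suppose that $H$ is a cycle. Every vertex of $H$ has edges on both sides of $H$, as otherwise its two neighbours in $H$ form an arc. On one side, the bridges of $H$ are chords and single vertices. Choose a bridge, and a segment of $H$ between two of its attachments that contains all its attachments, such that no other bridge lies between the bridge and the segment.

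Every vertex of the segment is then an attachment. So the bridge is a vertex $y$ adjacent to exactly this segment. If the segment omits a vertex of $H$, its two ends form a visible arc at $y$. Hence $y$ is adjacent to all of $H$. The same holds on the other side, and $T$ is a bipyramid.

*Step 3: twins.* Suppose that $H$ is bipartite, with degree two on one side $X$ and degree at least three on the other. Call vertices of $X$ *twins* if they have the same neighbours in $H$. If there are no twins, suppress $X$ to obtain a simple regular graph $K$, and go to Step 4.

Otherwise every vertex of $X$ has a twin. Among the discs bounded by 4-cycles $a,x_1,b,x_2$ with $x_1,x_2$ twins, a minimal one is a face of $H$. Since $\{a,b\}$ is not an arc at $x_1$, some edge $x_1y$ enters this face. Either $y$ is a twin of $x_1$, or $y\notin V(H)$ and all its neighbours in $X$ are mutual twins. By homogeneity this holds throughout the edge class of $x_1y$, which is connected and contains $X$. So all vertices of $X$ are twins, and $H=K_{2,k}$.

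By the same argument, every face $a,x_i,b,x_{i+1}$ of $H$ contains the edge $x_ix_{i+1}$ or a further vertex. Such a vertex is adjacent to all four corners, as it cannot single out a neighbour. So $T$ is a bipyramid.

*Step 4: the remaining case.* Put $K=H$ if $K$ has not yet been defined. Then $K$ is connected and homogeneous. It is regular of degree 3, 4 or 5, or bipartite with degrees $(3,4)$ or $(3,5)$. By (3), it suffices to bound its size, so assume $|V(K)|>13$.

The graph $K$ is 3-connected. Otherwise it has light components as in Section 3.1, and each of them contains an edge. Proposition 3.1 would distinguish these edges from those at the root.

Take $\lambda$, $d$ and $\varphi$ for $K$ from (P3), so that $\lambda<3$. The inner products $\langle\varphi(x),\varphi(y)\rangle$ are the entries of an eigenprojection and are visible. We have
$$\sum_{y\in N_K(x)}\varphi(y)=(\deg x-\lambda)\,\varphi(x).\tag{4}$$
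By homogeneity and (4), no $\varphi(x)$ is zero, and all edges subtend the same angle $\alpha<\pi/2$. Also $\alpha>0$, because $\sum_x\varphi(x)=0$. So $d\ge2$. For the neighbours of $x$, the components orthogonal to $\varphi(x)$ have equal length and sum to zero.

If $d=2$, this forces all degrees to be even. Then $K$ is 4-regular and planar, so it has a triangle. But $\pm\alpha\pm\alpha\pm\alpha$ is not a multiple of $2\pi$. Hence $d=3$, and $K$ is embedded in the sphere.

If $K$ is 4-regular, the four directions at a vertex form two opposite pairs. So $K$ is an arrangement of great circles. The crossing angle is visible, and hence constant. There are at most six equiangular lines in $\mathbb R^3$, so $K$ has at most 30 vertices.

Otherwise let $x$ have degree 3 or 5. By homogeneity and Proposition 4.1, its neighbours lie in one orbit of the isometries of $\varphi(V(K))$ that fix $\varphi(x)$. This orbit has at least five points, or has three points at mutual azimuth $2\pi/3$. So these isometries include a rotation of order at least three. A finite subgroup of $SO(3)$ has at most 32 poles of order at least three. Every edge of $K$ has an end of odd degree, so $K$ has bounded size. ∎

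**Corollary 4.4.** *Boundedly many rounds determine orbits on non-root pieces and reach a stable labelling on every piece. The bound does not depend on the colours.* ∎

## 5 Upper bound on the number of rounds

### 5.1 Reading colours along walks

Let $P$ be a non-root piece with automorphism group $\Gamma$. This group fixes the port, which is a non-zero vector. So $\Gamma$ acts as a subgroup of $O(2)$ about an axis. The stabiliser of a point off the axis is trivial or generated by a reflection.

A *test* $W$ is a formal product of $\Gamma$-invariant $P\times P$ matrices and symbols $E_k$. For an additional colouring $\kappa$ of $P$, let $W(\kappa)$ be the matrix obtained by reading $E_k$ as the diagonal projection onto colour $k$.

**Proposition 5.1.**

*(a) If $\mathbf 1^{\mathsf T}W(\kappa)\mathbf 1=\mathbf 1^{\mathsf T}W(\kappa')\mathbf 1$ for all tests, then $\kappa'=\kappa\circ\gamma$ for some $\gamma\in\Gamma$.*

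*(b) If $P$ has side ports $a,b$ and $(W(\kappa)\mathbf 1)_a=(W(\kappa)\mathbf 1)_b$ for all tests, then some $\gamma\in\Gamma$ swaps $a,b$ and preserves $\kappa$.*

*Proof.* (a) Points on the axis are fixed, so tests read their colours directly. Let $Z$ be a finite $\Gamma$-invariant set of azimuths that includes those of all other points, and regard it as a cycle. Enlarge $Z$ so that it contains three consecutive azimuths from three different orbits. Then every symmetry of this cycle that preserves each orbit is induced by $\Gamma$.

Colour each azimuth by its orbit and by the $\kappa$-colours of the points lying at it, indexed by their orbits. Each orbit of points maps bijectively and equivariantly onto an orbit of $Z$. Hence, for a word $w$ of these colours, the number $n(w)$ of walks on $Z$ that read $w$ has the form $\mathbf 1^{\mathsf T}W(\kappa)\mathbf 1$.

Let $s(w)$ count those walks that never turn back. Sort the other walks by the times at which they turn. For fixed turning times, either no walk reads $w$, or the walks that do correspond bijectively to the walks without turns that read a shorter word, obtained by folding $w$. So $n(w)-s(w)$ is a sum of terms $s(w')$, for shorter words $w'$ that depend only on $w$.

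By induction, the numbers $s(w)$ agree for $\kappa$ and $\kappa'$. A word that goes once round $Z$ now gives $\gamma$.

(b) Some element of $\Gamma$ swaps $a$ and $b$, since otherwise the projection onto $a$ is a test that separates them. So $\Gamma$ has order two or is generated by two commuting reflections. List the points not fixed by all of $\Gamma$ as $x_1,\dots,x_m$, in the following order:

1. those with the same stabiliser as $a$, if this stabiliser is non-trivial;
2. those with trivial stabiliser;
3. those stabilised by the other reflection.

Let $\pi_x$ be the $\Gamma\times P$ matrix with entry 1 at each position $(\gamma,\gamma x)$ and 0 elsewhere. Put $Q_x=\pi_xE_{\kappa(x)}\pi_x^{\mathsf T}$. Its entry at $(\gamma,\gamma')$ is 1 if $\gamma x=\gamma'x$ and $\kappa(\gamma x)=\kappa(x)$, and 0 otherwise.

The vector $\pi_a^{\mathsf T}Q_{x_1}\cdots Q_{x_m}\mathbf 1$ has the form $W(\kappa)\mathbf 1$. It is positive at $a$, and hence at $b$. Take a sequence of group elements that contributes at $b$, and let $\gamma$ be its member just after the first part of the list. The sequence stays in one coset during the first part, is constant during the second, and stays in one coset during the third. So $\gamma a=b$ and $\kappa(\gamma x_i)=\kappa(x_i)$ for all $i$. ∎

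### 5.2 All subtrees in one round

The *subtree* of a piece of $G^*$ consists of the piece and all its descendants. The *type* of a port or side port is the isomorphism type of its subtree with that point distinguished. A side port is *asymmetric* if its type differs from that of the other side port.

The *full colour* of a point consists of its colour and, for each type, the number of ports or asymmetric side ports of that type that are linked to it. Full colours have the following extension property.

**(E)** *An isomorphism of pieces that preserves full colours extends to their subtrees. The extension may be prescribed on some children, by any isomorphisms of their subtrees that respect the links.*

To see this, match children with asymmetric side ports by the types of these side ports. Match all other children by the types of their ports. If such a child has side ports, an automorphism of its subtree swaps them, so the links can be respected.

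**Proposition 5.2.** *Full colours are visible in $G^*$.*

*Proof.* By Corollary 4.4, boundedly many rounds give a labelling $\chi$ that determines the depth of each piece and determines orbits on non-root pieces. Put $\mathcal A=\mathcal A(\chi)$.

Let $\Lambda$ be the matrix of links, with rows indexed by their sources. Let $J$ be the matrix of the relation "same piece". Let $E_\tau$ be the diagonal projection onto the ports, or asymmetric side ports, of a given depth and type $\tau$. We show that $E_\tau\in\mathcal A$, by downward induction on the depth. The induction stays inside the one algebra $\mathcal A$, so it costs no rounds.

Assume the claim at depth $j+1$. Each source has only one link, so $\Lambda^{\mathsf T}E_\tau\Lambda$ is diagonal. It counts the sources of type $\tau$ at each point. By polynomial interpolation, $\mathcal A$ contains the projections onto the full colours $\kappa$ at depth $j$.

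For $j\ge1$, fix an isomorphism class of pieces at depth $j$, with respect to the original colours. For each test $W$, the algebra contains the block-diagonal matrix with block $W(\kappa)$ on every piece of this class. We also denote this matrix by $W$. Let $E_o$ project onto the ports of these pieces. Then $E_oJWJE_o$ is diagonal, with entries $\mathbf 1^{\mathsf T}W(\kappa)\mathbf 1$. These entries depend only on the type. By Proposition 5.1(a) and (E), they jointly separate the types. Interpolation gives $E_\tau\in\mathcal A$ for ports.

Now let $\tau$ be the type of a port whose side ports are asymmetric. By Proposition 5.1(b) and (E), there is a test for which $W\mathbf 1$ has different values $\alpha,\beta$ at these side ports. Let $E_s$ project onto all side ports, and put $F=E_sWJE_\tau JE_s$. On the side ports of each piece of type $\tau$,
$$F=\begin{pmatrix}\alpha&\alpha\\\beta&\beta\end{pmatrix},\qquad F+F^{\mathsf T}-E_sJF=\begin{pmatrix}\alpha-\beta&0\\0&\beta-\alpha\end{pmatrix},$$
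and both matrices vanish elsewhere. Interpolation gives the projections onto the two types of side ports.

This completes the induction. All projections onto full colours lie in $\mathcal A$, so one more round determines them. ∎

### 5.3 Reaching a stable labelling

**Proposition 5.3.** *The labelling of $G^*$ has a visible stable refinement.*

*Proof.* Give all points their full colours. By Corollary 4.4, the coloured root piece has a visible stable labelling $\rho$.

A *socket* is a vertex of the root piece, or a midpoint of the root piece together with its trisection points. The vertex or midpoint is its *centre*. A *branch* consists of a socket, with each point $p$ coloured by $\rho(p,p)$, and all subtrees linked to it. We treat the socket as the top piece of the branch. The branches partition $G^*$, and we write $B_x$ for the branch containing $x$.

*Points of a branch.* Walk from $x$ up to the socket, alternating between moves inside a piece and moves along a link. Leave each piece through a side port if it has one, and through its port otherwise. Label each move inside a piece by the isomorphism type of the coloured piece with that pair distinguished. These labels are visible by Corollary 4.4.

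Suppose that a walk with the same labels starts at $x'$. It gives isomorphisms between the pieces on the two routes. They respect all links along the routes, because one side port determines the other and the port. By (E), they extend to an isomorphism $(B_x,x)\to(B_{x'},x')$. So the isomorphism type $\theta(x)$ of $(B_x,x)$ is visible.

*Pairs in a branch.* Colour all points by $\theta$ and apply Corollary 4.4 again. For $x,y$ in one branch, walk in the same way from $x$ up to the lowest common piece $P_0$, and then down to $y$.

Suppose that $(x',y')$ has the same label as $(x,y)$ one round later. It is joined by a walk with the same labels, and by no walk with fewer links. So this walk also follows the tree path. As before, we obtain an isomorphism from the subtree of $P_0$ that maps $(x,y)$ to $(x',y')$. It preserves $\theta$ on the ports and side ports of $P_0$, so it extends to the branch. Hence the isomorphism type of $(B_x,x,y)$ is visible.

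*The labelling.* We choose an *anchor* $\pi x$ in the socket of $B_x$. Suppose that the socket has trisection points $d,d'$ and that $(B_x,x,d)\not\cong(B_x,x,d')$. Then $\pi x$ is the one giving the smaller isomorphism type, in some fixed order. Otherwise $\pi x$ is the centre. Define
$$\psi(x,y)=\begin{cases}\text{the isomorphism type of }(B_x,x,y)&\text{if }B_x=B_y,\\ \bigl(\theta(x),\rho(\pi x,\pi y),\theta(y)\bigr)&\text{otherwise.}\end{cases}$$
This labelling is visible. Stability of $\rho$ and (E) give two facts.

1. The number of points with a given value of $\theta$ and anchor $p$ depends only on $\rho(p,p)$.
2. For a trisection point $d$, the label $\rho(d,q)$ determines $\rho(p,q)$ for each point $p$ of the socket of $d$.

By Fact 2, $\psi$ refines the labelling of $G^*$. To prove stability, let $\psi(x,y)=\psi(x',y')$. We need a bijection $z\mapsto z'$ that preserves $\psi(x,z)$ and $\psi(z,y)$.

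Suppose that $B_x=B_y$. On this branch we use an isomorphism $\phi:(B_x,x,y)\to(B_{x'},x',y')$. Let $p$ be a trisection point of its socket, or the centre if there is none. Match the remaining points $q$ of the root piece so that $\rho(p,q)=\rho(\phi p,q')$. Lift this matching from anchors to all points by Fact 1. By Fact 2, the result is as required.

Suppose that $B_x\ne B_y$. By stability of $\rho$, we can match the points $q$ outside the two sockets while preserving $\rho(\pi x,q)$ and $\rho(q,\pi y)$. Lift this matching by Fact 1. On $B_x$ we need an isomorphism $\phi:(B_x,x)\to(B_{x'},x')$ with $\rho(p,\pi y)=\rho(\phi p,\pi y')$ for all points $p$ of the socket. Any $\phi$ works if the socket is a single point or if $\pi x$ is a trisection point. Otherwise, stability of $\rho$ shows that the labels from the two trisection points agree up to order. An automorphism of $(B_x,x)$ swaps these points, so the order can be corrected. The branch $B_y$ is treated in the same way. ∎

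*Proof of the upper bounds in Theorem 1.1.* Let $G$ be connected and planar. By Propositions 2.1, 3.2 and 5.3, for some absolute constant $c$ the labelling $\eta_G^{(c)}$ determines a stable refinement of $\eta_G$. That refinement determines every $\eta_G^{(t)}$. So $\eta_G^{(c)}$ is stable.

If $G$ is disconnected, run $c+1$ rounds on each component separately. Label a pair inside a component by its label in round $c$, together with the multiset of all labels of that component in round $c+1$. Label a pair in different components by the two resulting loop labels. This labelling is visible. It is stable because the multiset determines the size of each class of the component and the multiset of 2-walks belonging to each label.

Finally, after $s$ rounds of $\mathsf W[\ell]$, the span of the label matrices contains all products of $\ell^s$ initial label matrices. So $\lceil2\log n/\log\ell\rceil$ rounds of $\mathsf W[\ell]$ refine one round of $\mathsf W[\infty]$. ∎

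## 6 Lower bound on the number of rounds

Two graphs are *distinguished* after $t$ rounds if their multisets of labels differ. We first record a standard fact.

**Proposition 6.1.** *If $\mathsf W[\ell]$ is stable on $G$ after $t$ rounds, then $t+1$ rounds distinguish $G$ from every graph that 2-WL distinguishes from $G$.*

*Proof.* Suppose that $G$ and $H$ have the same multiset of labels in round $t+1$. Then each label of round $t$ has a unique successor, which is the same in both graphs. So both labellings are stable and obey the same rule. No later round distinguishes the graphs. ∎

**Proposition 6.2.** *Let $n\ge6$ and $m=\lfloor n/2\rfloor$. If $\ell^t<m/2$, then $t$ rounds of $\mathsf W[\ell]$ do not distinguish the cycle $C_n$ from the disjoint union of $C_m$ and $C_{n-m}$.*

*Proof.* Let $A$ be the adjacency matrix and $J$ the all-ones matrix. In both graphs $AJ=JA=2J$ and $J^2=nJ$. For $j<m/2$, the indicator matrix of distance $j$ is the same polynomial of degree $j$ in $A$.

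By induction, the label matrices of round $t$ are the same linear combinations of $J,I,A,\dots,A^{\ell^t}$ in both graphs. Equivalently, the label of a pair is the same function of its distance, with all distances above $\ell^t$ identified. Each of these distance classes has the same size in the two graphs. ∎

These two planar graphs are distinguished by 2-WL, since only one of them is connected. Propositions 6.1 and 6.2 therefore give the lower bound in Theorem 1.1.

## 7 Identification of planar graphs by graph neural networks

A procedure *identifies* $G$ if it distinguishes $G$ from every non-isomorphic graph, planar or not. We use two results.

- The 2-WL test identifies every planar graph (García et al., 2026).
- After $t$ rounds, $\mathsf W[\ell]$ refines every $\ell$-walk MPNN. On graphs of a fixed size it is matched by a second-order GNN with $t$ layers, each using $\ell-1$ matrix multiplications (Geerts, 2020, Sections 4 and 6).

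In this section graphs carry no vertex labels, and networks end with a read-out of the multiset of pair features. Theorem 1.1 and Section 6 give the following.

**Corollary 7.1.** *The least depth of an $\ell$-walk MPNN that identifies every planar graph among all graphs with $n$ vertices is $\Theta(\lceil\log n/\log\ell\rceil)$. In particular, depth $O(1/\varepsilon)$ suffices when $\ell\ge n^\varepsilon$ and $0<\varepsilon\le1$. The bound is attained by second-order GNNs.* ∎

The constant bound also has a form that does not mention rounds.

**Corollary 7.2.** *There is a constant $k$ such that every planar graph is determined, among all graphs, by the numbers of homomorphisms into it from graphs of treewidth at most 2 and pathwidth at most $k$.*

*Proof.* Let $\mathcal N_0$ consist of three graphs with two terminals, in which the terminals are equal, adjacent or non-adjacent. Let $\mathcal N_{t+1}$ consist of all parallel compositions of series compositions of members of $\mathcal N_t$. These graphs have treewidth at most 2. Keeping both terminals in every bag shows by induction that they have pathwidth at most $2t+1$. Graphs with loops have no homomorphisms into a simple graph and can be discarded.

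Count homomorphisms with prescribed images of the terminals. Series composition then corresponds to the matrix product, and parallel composition to the entrywise product. Fix two graphs $G$ and $H$. By induction and polynomial interpolation, each label matrix of $\eta^{(t)}$ is a linear combination of the homomorphism matrices of $\mathcal N_t$, with the same coefficients in $G$ and $H$.

So if $G$ and $H$ have equal homomorphism counts from $\mathcal N_{c+1}$, then $c+1$ rounds do not distinguish them. If $G$ is planar, Theorem 1.1 and Proposition 6.1 show that 2-WL does not distinguish them either. Hence they are isomorphic. ∎

## 8 Conclusion

On planar graphs, walk length can replace depth completely. A constant number of rounds of unbounded walk refinement reach the full power of 2-WL, and walks of length $\ell$ need $\Theta(\lceil\log n/\log\ell\rceil)$ rounds in the worst case. We have not tried to optimise the constant, and its least value is open. Our proof uses planarity both to analyse single pieces and to confine their symmetries to $O(2)$. It would be interesting to know which other minor-closed classes admit a constant bound.

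## References

- V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache and P. Barceló. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. *NeurIPS*, 2023.
- S. Döring and D. Neuen. The classical Weisfeiler-Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364, 2026.
- S. Fomin. Loop-erased walks and total positivity. *Trans. Amer. Math. Soc.* 353, 2001.
- A. García, P. Montealegre, M. Ríos-Wilson and J. Valenzuela. The Weisfeiler–Leman dimension of planar graphs is two. arXiv:2612.02788, 2026.
- F. Geerts. Walk message passing neural networks and second-order graph neural networks. arXiv:2006.09499, 2020.
- C. Godsil and G. Royle. *Algebraic Graph Theory*. Springer, 2001.
- M. Grohe and S. Kiefer. Logarithmic Weisfeiler-Leman identifies all planar graphs. *ICALP*, 2021.
- C. D. Howard. Detecting defects in periodic scenery by random walks on $\mathbb Z$. *Random Structures & Algorithms* 8, 1996.
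- S. Kiefer and D. Neuen. The power of the Weisfeiler-Leman algorithm to decompose graphs. *SIAM J. Discrete Math.* 36, 2022a.
- S. Kiefer and D. Neuen. A study of Weisfeiler-Leman colorings on planar graphs. *ICALP*, 2022b.
- S. Kiefer, I. Ponomarenko and P. Schweitzer. The Weisfeiler-Leman dimension of planar graphs is at most 3. *J. ACM* 66, 2019.
- S.-D. Li, Y.-Z. Fan, T. Ito, M. Karimi and J. Xu. The isomorphism problem of trees from the viewpoint of Terwilliger algebras. *J. Combin. Theory Ser. A* 177, 2021.
- M. Lichter, I. Ponomarenko and P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. *LICS*, 2019.
- L. Lovász and A. Schrijver. On the null space of a Colin de Verdière matrix. *Ann. Inst. Fourier* 49, 1999.
- P. Mani. Automorphismen von polyedrischen Graphen. *Math. Ann.* 192, 1971.
- H. Maron, H. Ben-Hamu, H. Serviansky and Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019.
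- D. Spielman and S.-H. Teng. Spectral partitioning works: planar graphs and finite element meshes. *Linear Algebra Appl.* 421, 2007.
- W. T. Tutte. How to draw a graph. *Proc. London Math. Soc.* 13, 1963.
- W. T. Tutte. *Connectivity in Graphs*. University of Toronto Press, 1966.
- O. Verbitsky. Planar graphs: logical complexity and parallel isomorphism tests. *STACS*, 2007.
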